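# The Complexity of Control from Relative Action Values Alone: A Trichotomy for Regularized Actors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a correct model of the *relative* values of the actions is enough for efficient control. We consider terminating Markov decision problems with a fixed finite action set and a fixed regularizer. The optimal action values are assumed linear in $d$ features up to an arbitrary function of the state, with all logits in a fixed box. The worst-case complexity is then decided by the convex conjugate $g$ of the regularizer on that box. If $g$ is affine, no learning is needed. If $g$ is any other polynomial, polynomially many episodes suffice, but for efficiently computable $g$ no polynomial-time learner exists unless NP = RP. If $g$ is not a polynomial, constant accuracy requires a number of episodes superpolynomial in $d$. The last case includes the softmax actor, however small the box. Both lower bounds hold with known transitions.

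## 1 Introduction

Guarantees for reinforcement learning with linear features rest on two kinds of assumption. The first asks the features to represent the action values of every policy, or of every policy that the algorithm meets (Agarwal et al. 2021; Weisz, György, and Szepesvári 2023). The second asks this only of the optimal policy. For greedy action selection, the second is known to be insufficient (Weisz, Amortila, and Szepesvári 2021; Wang, Wang, and Kakade 2021; Kane et al. 2022).

Actor-critic methods select actions smoothly, and regularization does permit guarantees from optimal-policy assumptions in several settings (Xie et al. 2024; Foster, Mhammedi, and Rohatgi 2025; Liu, Snyder, and Wei 2026). Moreover, an actor needs only the relative values of the actions (Baird 1993). Melo (2011) showed that, for a fixed policy, differential eligibility vectors approximate these relative values with no auxiliary value function. The approximation lies in the parameter space of a softmax actor. This raises the question of whether a correctly specified actor is all that control requires.

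In this paper we answer the question for every continuous regularizer on a finite action set. Sample-efficient learning is possible exactly when the normalizing function of the actor is a polynomial on the range of the logits. Polynomial-time learning is impossible, unless NP = RP, whenever that function is efficiently computable and not affine. Both lower bounds come from one construction, which works for every fixed positive bound on the logits.

## 2 Background

We consider Markov decision problems (MDPs) with a finite state space of arbitrary size, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, an initial state and a terminal state. The reward and the next state are drawn jointly. Under every policy, we assume that:

- the expected time to termination, from any state, is at most $H$;
- the total reward of an episode has second moment at most $1$.

### Regularized Actors

A *regularizer* is a continuous function $c$ on the distributions over $\mathcal A$, with minimum value $0$. Its conjugate, which we call the *normalizer*, is

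$$g(\ell)=\max_p\,\{\langle p,\ell\rangle-c(p)\},\qquad \ell\in\mathbb R^{\mathcal A}.\tag{1}$$

It is convex and $1$-Lipschitz in the supremum norm, and $g(0)=0$.

Let $\tau=1/H$. A policy $\pi$, possibly history-dependent, selects an action distribution $p_t$ at each step. Its value is

$$\rho(\pi)=\mathbb E\sum_t\big(r_t-\tau c(p_t)\big).$$

It is *$\varepsilon$-optimal* if $\rho(\pi)\ge\rho^*-\varepsilon$, where $\rho^*$ is the optimal value. Since every policy terminates, the optimal value functions are the unique solution of the regularized Bellman equations (cf. Geist, Scherrer, and Pietquin 2019),

$$\mathsf Q^*(x,a)=\mathbb E[r+\mathsf V^*(x')\mid x,a],\qquad \mathsf V^*(x)=\tau g\big(\mathsf Q^*(x,\cdot)/\tau\big),$$

with $\mathsf V^*=0$ at the terminal state.

### The Learning Problem

Fix $B>0$ and let $\mathcal B=[-B,B]^{\mathcal A}$. An *instance of dimension $d$* is an MDP together with known features $\phi(x,a)\in\mathbb R^d$, $\|\phi(x,a)\|_1\le B$, such that

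$$\mathsf Q^*(x,a)=U(x)+\tau\,\phi^\top(x,a)\theta^*\tag{2}$$

for an unknown $\theta^*\in[-1,1]^d$ and an arbitrary function $U$.

For $\theta\in[-1,1]^d$, the *logits* $\ell_\theta(x)=(\phi^\top(x,a)\theta)_{a}$ lie in $\mathcal B$. The *actor* $\pi_\theta$ plays a maximizer of (1) at $\ell_\theta(x)$. By (2), $\pi_{\theta^*}$ is optimal.

Let $\Delta(p,\ell)=g(\ell)+c(p)-\langle p,\ell\rangle\ge0$. The optimal advantage of playing $p$ at $x$ is $-\tau\Delta(p,\ell_{\theta^*}(x))$. Summing along a trajectory gives the usual identity (Kakade and Langford 2002; Murphy 2003)

$$\rho^*-\rho(\pi)=\tau\,\mathbb E\sum_t\Delta\big(p_t,\ell_{\theta^*}(x_t)\big).\tag{3}$$

Let $K(d,\varepsilon)$ be the least number of episodes with which some learner returns an $\varepsilon$-optimal policy, with probability at least $2/3$, on every instance of dimension $d$ with $H\le d$. A *simulator* samples the reward and next state at any requested state-action pair. When one is available, each query counts as an episode.

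## 3 Control from Relative Values

If $g$ is affine on $\mathcal B$, a minimizer $p_0$ of $c$ is its gradient. Then $\Delta(p_0,\cdot)=0$ on $\mathcal B$, and always playing $p_0$ is optimal. The two remaining cases are illustrated next.

**Example 1.** If $c$ is the relative entropy to the uniform distribution, then $g(\ell)=\log\big(|\mathcal A|^{-1}\sum_ae^{\ell(a)}\big)$ and $\pi_\theta$ is the softmax actor. Assumption (2) says exactly that the optimal policy is one of these actors. Along a coordinate axis, $g$ is analytic, Lipschitz and not affine, so it is not a polynomial on any box.

With two actions and $c(p)=\frac12(p_1-p_2)^2$, write $w=(\ell(1)-\ell(2))/2$. Then $g(\ell)$ is the mean logit plus $w^2/2$ for $|w|\le1$, and the mean logit plus $|w|-\frac12$ otherwise. It is a polynomial on $\mathcal B$ exactly when $B\le1$. ◇

### Sample Complexity

**Theorem 1.** *Fix $\mathcal A$, $c$ and $B>0$.*

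*(a) Suppose that $g$ agrees on $\mathcal B$ with a polynomial of degree at most $q$, where $q\ge1$, and let $D=\binom{d+q}{q}$. There is a learner whose expected total suboptimality over $K\ge2$ episodes is at most*

$$6(1+3B)\sqrt{DdK\log(2K+1)}+12BD$$

*on every instance of dimension $d$. Hence $K(d,\varepsilon)=\tilde O(d^{q+1}/\varepsilon^2)$.*

*(b) If $g$ is not a polynomial on $\mathcal B$, there is $\varepsilon_0=\varepsilon_0(c,B)>0$ such that*

$$\lim_{d\to\infty}\frac{\log K(d,\varepsilon_0)}{\log d}=\infty .$$

*(c) For the softmax actor with two actions and all sufficiently large $d$,*

$$K(d,\varepsilon_0)\ge\exp\Big(\exp\big(\tfrac12(\log d)^{1/4}\big)\Big).$$

*Parts (b) and (c) hold even if the learner knows the transition kernel and has a simulator.*

*Proof.* We outline the argument here and give the complete proof in Appendix A.

For (a), identity (3) gives a corrected return whose mean, at $\theta^*$, is $\rho^*$ under every policy. The correction is a polynomial in $\theta$, so one episode is informative about all parameters.

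For (b) and (c), the actions taken in a block of steps create a *debt*: by (2), the MDP must eventually pay the sum of their logits. Paying it as a reward would reveal $\theta^*$. We pay it through the value of the next block, which is a sum of normalizers, and that block creates a new debt. Secret signs in the logits make debts small unless the learner has already guessed those signs. A non-polynomial $g$ can multiply arbitrarily many secret signs, and this lets small debts be passed on exactly. □

### Computational Complexity

A learner is *polynomial-time* if it runs in time polynomial in $d$, $H$ and the bit length of its inputs and observations, and returns a policy that can be executed in such time. We call $g$ *efficiently computable* if, at each rational point, it can be evaluated to $n$ bits in time polynomial in $n$.

**Theorem 2.** *Suppose that $g$ is efficiently computable and not affine on $\mathcal B$. There is $\varepsilon_0=\varepsilon_0(c,B)>0$ such that, unless NP = RP, no randomized polynomial-time learner returns an $\varepsilon_0$-optimal policy with probability at least $2/3$ on every instance.*

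*This holds even if the learner has a program that samples the transitions, a simulator, and $d$ further features in which $\mathsf Q^*$ and $\mathsf V^*$ are exactly linear.*

*Proof.* The same construction is used, with a satisfying labeling of a label cover instance as the secret. A linear program either passes the debt on or certifies that the instance has a good labeling. See Appendix A. □

Episodes in these instances have geometric tails. Bounded episodes are also possible.

**Proposition 3.** *For learners without a simulator, Theorems 1(b), 1(c) and 2 remain true on instances in which every episode has at most $H$ steps and total reward in $[-1,1]$, with accuracy $1/H$ in place of $\varepsilon_0$.*

*Proof.* See Appendix A. □

## 4 Applications

### Softmax and Quadratic Actors

Theorem 1(b) applies to every learner, including natural actor-critic with any critic built from the given features and data. Thus a correctly specified softmax actor gives no polynomial guarantee for the entropy-regularized objective. This is so even when every actor in the class is within a factor $1.01$ of uniform at every state, which holds for $B\le\frac12\log1.01$. With two actions, Theorem 1(c) also excludes every quasi-polynomial guarantee.

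For the quadratic regularizer of Example 1 there is an exact threshold. The sample complexity is polynomial for $B\le1$ and superpolynomial for every $B>1$. For $0<B\le1$, the problem needs only $\tilde O(d^3/\varepsilon^2)$ episodes but is computationally hard.

### Greedy Actors with an Action Gap

Kane et al. (2022) proved computational hardness for deterministic MDPs with linear $\mathsf Q^*$ and $\mathsf V^*$, with no gap condition. With stochastic transitions, a gap does not remove the hardness.

**Corollary 4.** *Consider unregularized two-action MDPs as in Section 2, with $\mathsf Q^*$ and $\mathsf V^*$ linear in known features. Suppose that the two optimal action values differ by at least $1/H$ at every nonterminal state. Unless NP = RP, no polynomial-time learner attains a sufficiently small constant accuracy on all such MDPs, even with a simulator.*

*Proof.* In the proof of Theorem 2, take $c=0$, $B=1$ and $v=(1,-1)$. Every optimal logit vector is then $\pm v$ or $\pm v/2$. □

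## 5 Discussion

For a fixed policy, the advantage is obtained by subtracting a known average of the features, which is a linear operation. This is what differential eligibility vectors exploit (Melo 2011). For the optimal policy, the quantity to subtract is $g(\ell_{\theta^*}(x))$, which is nonlinear in the unknown parameter. Theorem 1 shows that this nonlinearity is statistically affordable exactly when it is polynomial. Theorem 2 shows that even an exact linear critic does not make it computationally affordable.

The closest lower bounds are those of Weisz, Amortila, and Szepesvári (2021) and Wang, Wang, and Kakade (2021). We take from them the idea of combining a hidden optimal choice with a signal that decays geometrically. Their bounds are exponential, but they use a hard maximum over exponentially many actions. Ours apply to two actions, smooth normalizers and arbitrarily small logits. The plan of simulating an MDP until the learner solves a hard problem follows Kane et al. (2022). The decoding in Lemma 8 adapts that of Guruswami et al. (2016) and Briët, Regev, and Saket (2017). The algorithm for Theorem 1(a) adapts the linear bandit estimator of Dani, Hayes, and Kakade (2007), with a bonus as in Bartlett et al. (2008).

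For finite horizons, positive results are known with a simulator and an action gap (Du et al. 2020), and with resets and entropy regularization (Foster, Mhammedi, and Rohatgi 2025). These do not conflict with our bounds. Our instances with a simulator have no last stage, and Proposition 3 allows no simulator.

Some questions remain. We do not determine the best exponent for a given polynomial, or the exact growth rate for the softmax. Our normalization bounds $\|\phi\|_1\|\theta\|_\infty$, and a constant bound on $\|\phi\|_2\|\theta\|_2$ might lead to a different classification.

## A Proofs

### Polynomial Normalizers (Theorem 1(a))

Let $\Theta$ be the set of points of $[-1,1]^d$ whose coordinates are multiples of $1/K$. Choose $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta^*\|_\infty\le1/K$. Set

$$M=1+3B,\qquad L=d\log(2K+1),\qquad \eta=\frac1M\sqrt{\frac{L}{DK}},\qquad \beta=\eta^2M^2+\frac{4\eta B}{K}.$$

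Then $L=\log|\Theta|$ and $\eta M\le1$.

Let $\mathcal W$ be the space of functions on $\Theta$ given by polynomials of degree at most $q$. For a distribution $\mu$ with full support on $\Theta$, take an orthonormal basis $(w_j)$ of $\mathcal W$ in $L^2(\mu)$. Put $\kappa(\theta',\theta)=\sum_jw_j(\theta')w_j(\theta)$ and $\lambda(\theta)=\kappa(\theta,\theta)$. Since $\kappa$ reproduces $\mathcal W$, which contains the constants,

$$\mathbb E_\mu\kappa(\cdot,\theta)=1,\qquad \mathbb E_\mu\kappa(\cdot,\theta)^2=\lambda(\theta)\ge1,\qquad \mathbb E_\mu\lambda\le D.\tag{4}$$

The learner starts from the uniform $\mu$. In each episode it draws $\hat\theta\sim\mu$, runs $\pi_{\hat\theta}$, and observes $Y=\sum_t(r_t-\tau c(p_t))$. It computes

$$Z(\theta)=Y+\tau\sum_t\Delta(p_t,\ell_\theta(x_t)),\qquad X(\theta)=\eta\,\kappa(\hat\theta,\theta)Z(\theta),\qquad u(\theta)=\beta\lambda(\theta).$$

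It sets $S=\min\{X+u,1\}$ where $u\le1$, and $S=1$ elsewhere. It then multiplies $\mu$ by $e^S$ and normalizes.

Below, expectations are conditional on earlier episodes. The duration of an episode has second moment at most $2H^2$, because its square is at most twice the sum of the remaining durations. Also $|g(\ell)-\langle p,\ell\rangle|\le2B$ on $\mathcal B$. Hence $\mathbb E[Z(\theta)^2\mid\hat\theta]\le M^2$ for all $\theta\in[-1,1]^d$.

By (3), $\mathbb E[Z(\theta^*)\mid\hat\theta]=\rho^*$, so $|\rho^*|\le M$. As $\Delta$ is $2$-Lipschitz in $\ell$, the conditional mean of $Z(\theta^\circ)$ is within $2B/K$ of $\rho^*$. With (4), this gives

$$\mathbb EX(\theta)^2\le\eta^2M^2\lambda(\theta),\qquad \mathbb EX(\theta^\circ)\ge\eta\rho^*-2\eta B\lambda(\theta^\circ)/K.$$

We claim that $\mathbb ES(\theta^\circ)\ge\eta\rho^*$. If $u(\theta^\circ)>1$, this follows from $\eta M\le1$. Otherwise, $\min\{s,1\}\ge s-s^2/4$ gives, at $\theta^\circ$,

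$$\mathbb ES\ge\mathbb EX+u-\tfrac12(\mathbb EX^2+u^2)\ge\mathbb EX-\tfrac12\mathbb EX^2+\tfrac u2\ge\eta\rho^*.$$

Next, $e^S\le1+X+2X^2+3u$ everywhere. For $u\le1$ this follows from $e^{\min\{s,1\}}\le1+s+s^2$. For $u>1$ the right side exceeds $e$. Since $Z\in\mathcal W$, we have $\mathbb E_\mu X=\eta Z(\hat\theta)=\eta Y$. Therefore

$$\mathbb E\log\mathbb E_\mu e^S\le\eta\,\mathbb EY+5\eta^2M^2D+12\eta BD/K.$$

The increments $S(\theta^\circ)-\log\mathbb E_\mu e^S$ of $\log\mu(\theta^\circ)$ sum to at most $L$. The expected total suboptimality is thus at most $L/\eta+5\eta M^2DK+12BD$, which is the stated bound. Returning the policy of a uniformly chosen episode and applying Markov's inequality bounds $K(d,\varepsilon)$. □

### Multiplying Signs with the Normalizer

Let $s_1,\dots,s_n$ be independent uniform signs. A *multiplier of order $n$* is a list $v_0,\dots,v_n\in\mathbb R^{\mathcal A}$ with $\sum_j\|v_j\|_\infty\le B$ and

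$$\Gamma_n:=\mathbb E\Big[s_1\cdots s_n\,g\Big(v_0+\sum_{j\ge1}s_jv_j\Big)\Big]>0.$$

Let $m_n=\mathbb E\,g(v_0+\sum_{j\ge1}s_jv_j)$, so $|m_n|\le B$. Conditioning on $s_1\cdots s_n=1$ amounts to inserting the density $1+s_1\cdots s_n$. Hence, for any signs $f_1,\dots,f_n$,

$$\mathbb E\Big[g\Big(v_0+\sum_{j\ge1}s_jf_jv_j\Big)\,\Big|\,s_1\cdots s_n=1\Big]=m_n+\Gamma_nf_1\cdots f_n.\tag{5}$$

**Lemma 5.** *If $g$ is not a polynomial on $\mathcal B$, it has multipliers of every order. For the two-action softmax and even $n$, one can take $\Gamma_n\ge e^{-(1+3/B)n}$.*

*Proof.* The first statement is Fréchet's characterization of polynomials. Negating $v_1$ negates $\Gamma_n$. So, if there is no multiplier of order $n$, all mixed differences of order $n$ with small increments vanish in the interior of $\mathcal B$. The same holds for mollifications of $g$ on any smaller box, and these are therefore polynomials of degree less than $n$. Passing to the limit, so is $g$.

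For the second statement, take $v_0=0$ and $v_j=(\alpha,-\alpha)$ with $\alpha=B/n$. Integrating the classical formula $\tanh w=\int_0^\infty\sin(wu)/\sinh(\pi u/2)\,du$ gives

$$g(w,-w)=\log\cosh w=\int_0^\infty\frac{1-\cos(wu)}{u\sinh(\pi u/2)}\,du.$$

For even $n$, we have $\mathbb E[s_1\cdots s_n\cos(\alpha u\sum_js_j)]=(-1)^{n/2}\sin^n(\alpha u)$. After negating $v_1$ if necessary,

$$\Gamma_n=\int_0^\infty\frac{\sin^n(\alpha u)}{u\sinh(\pi u/2)}\,du\ge2^{-n/2}\,(2\log2)\,e^{-\pi^2n/(4B)}.$$

The inequality keeps only the range $\alpha u\in[\pi/4,\pi/2]$. The claimed bound follows. □

### The Hard Instances

Assume from now on that $g$ is not affine on $\mathcal B$. The function $\bar g(\ell)=\frac12(g(\ell)+g(-\ell))$ is convex and nonnegative. It is not identically zero on $\mathcal B$, since $g$ would then be both convex and concave.

Fix a rational $v\in\mathcal B$ with $\bar g(v)>0$, and put $b=\|v\|_\infty$. As multiplier of order two we always use $(0,\,3v/4,\,v/4)$. For it,

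$$m_2=\tfrac12\big(\bar g(v)+\bar g(v/2)\big),\qquad \Gamma_2=\tfrac12\big(\bar g(v)-\bar g(v/2)\big)\in[\bar g(v)/4,\ \bar g(v)/2].$$

Fix an even integer $N\ge B/\Gamma_2$ and a rational $\delta$ with $0<\delta\le\Gamma_2/(4Nb)$. Let

$$C_0=5\lceil B\rceil(N+1),\qquad \varepsilon_0=\frac{N\bar g(v)}{2C_0}.$$

These constants depend only on $c$ and $B$.

Let $\mathcal Z$ be a finite set of *secrets*. Let $\mathcal F$ be a finite indexed family of functions $\mathcal Z\to\{\pm1\}$, called *atoms*, which contains $1$ and is closed under negation. Fix atoms $\chi_1,\dots,\chi_k$. For $y\in\{\pm1\}^k$, put $t_y=\frac1k\sum_iy_i\chi_i$. A *cheap decomposition* of $t_y$ is an identity on $\mathcal Z$ of the form

$$t_y=\sum_\alpha w_\alpha f_{\alpha,1}\cdots f_{\alpha,n_\alpha}+e_y,\qquad\text{with}\qquad\sum_\alpha\frac{w_\alpha}{\Gamma_{n_\alpha+1}}\le\frac1{2Nb}.\tag{6}$$

Here the sum is finite, $w_\alpha\ge0$, the $f_{\alpha,j}$ are atoms and $|e_y|\le1$. One multiplier is fixed for each order that occurs.

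**Lemma 6.** *Given a cheap decomposition for every $y$, there are instances $\mathcal M_z$, $z\in\mathcal Z$, with $d=|\mathcal F|^2$ and $H=C_0k$, that have the following properties.*

1. *They share their states, features and transition kernel.*
2. *Some transitions draw a vector $y$, from a law independent of $z$. An episode makes at most two draws in expectation. Rewards depend on $z$ only through an additive term that vanishes when $e_y(z)=0$.*
3. *Under a fixed policy, the law of the first draw $y$ of an episode does not depend on $z$. If the policy is $\varepsilon_0$-optimal in $\mathcal M_z$, then $\mathbb P(|t_y(z)|>\delta)>\delta$.*

*Proof.* The MDP is made of *blocks*. A block is a sequence of steps with prescribed logit vectors $\ell_1,\ell_2,\dots$, which are functions of $z$. A state records the name of the current block and the actions taken so far in it. Only the last transition of a block is random or gives a reward.

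Define the value of a block as $W=\tau\sum_ig(\ell_i)$, with $W=0$ at termination. We will ensure that, for every sequence of actions $(a_i)$ in a block,

$$\mathbb E\big[\text{reward}+W(\text{next block})\big]=\tau\sum_i\ell_i(a_i).\tag{7}$$

Given (7), substitution shows that the Bellman equations are solved, at step $i$ of a block, by

$$\begin{aligned}\mathsf V^*(x)&=\tau\sum_{j<i}\ell_j(a_j)+\tau\sum_{j\ge i}g(\ell_j),\\ \mathsf Q^*(x,a)&=\mathsf V^*(x)-\tau g(\ell_i)+\tau\ell_i(a).\end{aligned}\tag{8}$$

There are two kinds of block.

- The *mask block* $\mathrm M(f)$ has $Nk$ steps, indexed by $(l,i)\in[N]\times[k]$, with logits $(-1)^l\chi_i(3+f)v/4$. Since $N$ is even, its value is $\tau Nk(m_2+\Gamma_2f)$.
- The *product block* $\mathrm P(f_1,\dots,f_n)$ has $k$ steps, all with logits $v_0+\sum_jf_jv_j$, where the $v_j$ form the multiplier of order $n$.

Episodes start in $\mathrm M(1)$. Let $\theta^*=(f(z)f'(z))_{f,f'\in\mathcal F}$. Each logit is a linear function of $\theta^*$ with known coefficients of $\ell_1$-norm at most $B$. These coefficients are the features, and (8) gives (2).

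*Leaving a product block.* Let $\bar v_j=\frac1k\sum_iv_j(a_i)$. The right side of (7) is $\tau k(\bar v_0+\sum_{j\ge1}\bar v_jf_j)$. For each $j\ge1$, move to $\mathrm M(\operatorname{sign}(\bar v_j)f_j)$ with probability $|\bar v_j|/(N\Gamma_2)$. These probabilities sum to at most $1$, and otherwise the episode ends. The reward is

$$\tau k\bar v_0-\tau Nk\,m_2\,\mathbf 1\{\text{the episode continues}\}.$$

This gives (7).

*Leaving $\mathrm M(f)$.* Draw independent signs $y_i$ with means $\frac1{Nb}\sum_l(-1)^lv(a_{l,i})$. Independently, let $f_0=1$ with probability $3/4$ and $f_0=f$ otherwise. The right side of (7) equals $\tau Nkb\,\mathbb E[f_0t_y]$.

Select the term $\alpha$ of (6) with probability $Nbw_\alpha/\Gamma_{n_\alpha+1}$. These probabilities sum to at most $1/2$, and otherwise the episode ends. If $\alpha$ is selected, multiply the atoms $f_0,f_{\alpha,1},\dots,f_{\alpha,n_\alpha}$ by uniform signs conditioned to have product $1$, and move to the corresponding product block. The reward is

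$$\tau Nkb\,f_0(z)e_y(z)-\tau k\,m_{n_\alpha+1}\mathbf 1\{\text{the episode continues}\}.$$

Equations (5) and (6) give (7).

*Normalization.* The number of mask blocks in an episode is dominated by a geometric variable with mean $2$ and second moment $6$. The two kinds of block alternate, so the expected duration from any state is at most $3(N+1)k\le H$. Each reward has absolute value at most $\tau kB(N+1)\le1/5$. The total reward therefore has second moment at most $24/25$. So each $\mathcal M_z$ is an instance, and properties 1 and 2 hold.

*Property 3.* Nothing that depends on $z$ is observed before the first draw. Keep only the first block in (3) and use $c\ge0$. This gives

$$\rho^*-\rho(\pi)\ge\tau Nk\big(\bar g(v)-b\,\mathbb E\,t_y(z)\big).$$

If $\mathbb P(|t_y(z)|>\delta)\le\delta$, then $b\,\mathbb E\,t_y(z)\le2b\delta\le\bar g(v)/8$. Since $\tau Nk=N/C_0$, the right side then exceeds $\varepsilon_0$. □

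### Non-Polynomial Normalizers (Theorem 1(b) and (c))

Take integers $R\ge1$ and $1=n_1<\dots<n_J$. Let $k=n_JR$, $\mathcal Z=\{\pm1\}^k$ and $\chi_i(z)=z_i$.

The atoms are the functions $\pm z_i$ and all functions $F(\sum_{i\in I}y_iz_i)$, where $|I|=R$, $y\in\{\pm1\}^I$ and $F$ takes values in $\{\pm1\}$. Thus

$$|\mathcal F|\le\binom kR2^{2R+1}+2k\le4(4en_J)^R.\tag{9}$$

**Lemma 7.** *Suppose that*

$$\sum_{j=2}^J\frac{(n_jR+1)\,2^{n_j+1}}{\Gamma_{n_j+1}}\exp\Big(-\frac{n_{j-1}R\delta^2}{8J^2}\Big)\le\frac1{4Nb}.\tag{10}$$

*Then every $t_y$ has a cheap decomposition in which $e_y(z)=0$ whenever $|t_y(z)|\le\delta/2$.*

*Proof.* For $I\subseteq[k]$, let $t_I$ be the average of $y_iz_i$ over $I$. Let $\mathbb E_j$ denote the average over sets $I$ of size $n_jR$. Put $\delta_j=\delta\big(1-\frac{j-1}{2J}\big)$.

Starting from $h_1(t)=t$, split each $h_j$ as $F_j+G_j$, where

$$F_j(t)=h_j(t)\mathbf 1\{|t|\le\delta_j\},\qquad G_j(t)=h_j(t)\mathbf 1\{|t|>\delta_j\}.$$

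For $|I|=n_{j+1}R$, define $h_{j+1}(t_I)$ as the average of $G_j(t_{I'})$ over the subsets $I'\subset I$ of size $n_jR$. By symmetry, this average depends only on $t_I$.

By induction, $|h_j|\le1$. Also $t_y=\mathbb E_1h_1(t_I)$ and $\mathbb E_jG_j(t_I)=\mathbb E_{j+1}h_{j+1}(t_I)$. Therefore

$$t_y=\sum_{j=1}^J\mathbb E_jF_j(t_I)+G_J(t_y).$$

We take $e_y=G_J(t_y)$. It vanishes as required, because $\delta_J>\delta/2$.

Any $[-1,1]$-valued function of a signed sum of $R$ coordinates is a convex combination of atoms. Since $|F_1|\le\delta$, the term $j=1$ contributes at most $\delta/\Gamma_2\le1/(4Nb)$ to the cost in (6).

For $j\ge2$, Hoeffding's (1963) inequality for sampling without replacement gives

$$\|F_j\|_\infty\le\max_{I,z}\,\mathbb P_{I'}\Big(|t_{I'}-t_I|>\frac\delta{2J}\Big)\le2\exp\Big(-\frac{n_{j-1}R\delta^2}{8J^2}\Big).$$

Partition $I$ into $n_j$ groups of size $R$. Let $S_l$ count the indices of group $l$ with $y_iz_i=1$. Then $F_j(t_I)$ is a function of $\sum_lS_l\in\{0,\dots,n_jR\}$.

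Its discrete Fourier expansion modulo $n_jR+1$ has $n_jR+1$ coefficients, each of modulus at most $\|F_j\|_\infty$. Each character factors as $\prod_l(\cos\omega S_l+\mathrm i\sin\omega S_l)$. Expand these products, take real parts, and write each sine and cosine as a convex combination of atoms. Negative signs are absorbed into atoms. This expresses $F_j(t_I)$ as a nonnegative combination of products of $n_j$ atoms, with total weight at most $(n_jR+1)2^{n_j}\|F_j\|_\infty$.

By (10), the terms $j\ge2$ together contribute at most $1/(4Nb)$ to the cost. □

Assume (10), apply Lemma 6, and draw $z$ uniformly. For each fixed $y$,

$$\mathbb P_z\big(|t_y(z)|>\delta/2\big)\le\xi:=2e^{-\delta^2k/8}.$$

Run a learner with budget $K$ in the reference environment obtained by deleting the reward term that involves $e_y$. This run is independent of $z$. It draws at most $2K$ vectors $y$ in expectation, including those drawn in simulator queries.

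Couple it with the run in $\mathcal M_z$ by using the same randomness. The two runs differ with probability at most $2K\xi$. By property 3 and Markov's inequality, the output of the reference run is $\varepsilon_0$-optimal in $\mathcal M_z$ with probability at most $\xi/\delta$. Success with probability $2/3$ thus requires $(2K+1/\delta)\xi\ge2/3$. For large $k$, this implies

$$K\ge e^{\delta^2k/9}.\tag{11}$$

It remains to choose the parameters. Adding zero features allows any $d\ge|\mathcal F|^2$.

*Part (b).* Fix $n\ge2$, and take $J=2$ and $n_2=n$. By Lemma 5, a multiplier of order $n+1$ exists, so (10) holds for all large $R$. Let $R$ be the largest integer with $16(4en)^{2R}\le d$. Then $H=C_0nR\le d$ for large $d$, and (9) and (11) give

$$\liminf_{d\to\infty}\frac{\log K(d,\varepsilon_0)}{\log d}\ge\frac{\delta^2n}{18\log(4en)}.$$

Neither $\delta$ nor $\varepsilon_0$ depends on $n$, so we may let $n\to\infty$.

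*Part (c).* Take $n_j=2^j-1$ and $R=J^3$. Then $n_j+1$ is even and $n_{j-1}\ge n_j/3$. By Lemma 5, the $j$th term of (10) is at most

$$J^3\exp\big(-n_j(J\delta^2/24-C)\big),$$

where $C$ depends only on $B$. So (10) holds for large $J$.

For large $J$ we also have $|\mathcal F|^2\le e^{2J^4}$, $H\le e^{2J^4}$ and $\delta^2k/9\ge2^{J+1}$. Choose $J=\lfloor(\frac12\log d)^{1/4}\rfloor$. Since $2^{-1/4}\log2>\frac12$, the claim follows from (11). □

### Computational Hardness (Theorem 2)

A *label cover instance* consists of a regular graph with vertex set $\mathcal U$, a label set $[L]$, and, for each edge $\mathsf e=\{u,u'\}$, maps $\sigma_{\mathsf e,u}$ and $\sigma_{\mathsf e,u'}$ from $[L]$ to a common finite set. A labeling $z:\mathcal U\to[L]$ *satisfies* $\mathsf e$ if $\sigma_{\mathsf e,u}(z(u))=\sigma_{\mathsf e,u'}(z(u'))$. We use the following published result.

**Smooth label cover** (Guruswami et al. 2016; see also Briët, Regev, and Saket 2017). *For every $\zeta>0$ there is an integer $\nu$ such that, for every $\gamma>0$, there is an $L$ with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges, even when:*

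- *every map $\sigma_{\mathsf e,u}$ is at most $\nu$-to-one;*
- *for every vertex $u$ and distinct labels $i,i'$, we have $\sigma_{\mathsf e,u}(i)=\sigma_{\mathsf e,u}(i')$ for at most a fraction $\gamma$ of the edges at $u$.*

Put $\beta=\delta^2/2$. Apply this result with $\zeta=\beta^3/8$, and then with $\gamma=\beta^3/(32\nu^2)$. Thus $L$ is a constant.

The secrets are the labelings that satisfy all edges. The atoms are the functions $z\mapsto s_{z(u)}$, indexed by $(u,s)\in\mathcal U\times\{\pm1\}^L$. The list $\chi_1,\dots,\chi_k$ consists of all $k=|\mathcal U|2^L$ atoms. Then

$$t_y(z)=\frac1{|\mathcal U|}\sum_u\hat y_u(z(u)),\qquad\text{where}\quad \hat y_u(i)=2^{-L}\sum_sy_{u,s}s_i .$$

By Bessel's inequality, $\|\hat y_u\|_2\le1$.

Let $\mathcal C$ be the linear space of families $(\omega_u)_{u\in\mathcal U}$ in $\mathbb R^L$ such that, for every edge $\mathsf e=\{u,u'\}$ and every $j$,

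$$\sum_{i:\,\sigma_{\mathsf e,u}(i)=j}\omega_u(i)=\sum_{i:\,\sigma_{\mathsf e,u'}(i)=j}\omega_{u'}(i).\tag{12}$$

The indicator vector of each secret belongs to $\mathcal C$. Hence $t_y(z)=\sum_uw_u(z(u))$ for every secret $z$ and every $w\in\hat y/|\mathcal U|+\mathcal C^\perp$. Define

$$\Phi(y)=\min\Big\{\sum_u\|w_u\|_\infty:\ w\in\hat y/|\mathcal U|+\mathcal C^\perp\Big\}.$$

This is a rational linear program of polynomial size, and $|t_y(z)|\le\Phi(y)$ for every secret. Call $y$ a *witness* if $\Phi(y)>\delta$.

**Lemma 8.** *If a witness exists, some labeling satisfies at least a fraction $\zeta$ of the edges.*

*Proof.* By duality, there is $\omega\in\mathcal C$ with $\|\omega_u\|_1\le1$ for all $u$ and

$$\delta<\mathbb E_u\langle\hat y_u,\omega_u\rangle\le\mathbb E_u\|\omega_u\|_2\le\big(\mathbb E_u\|\omega_u\|_\infty\big)^{1/2}.$$

So at least a fraction $\beta$ of the vertices are *heavy*, meaning that $\|\omega_u\|_\infty\ge\beta$.

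Call a label $i$ *large* at $u$ if $|\omega_u(i)|\ge\beta/(4\nu)$. Each vertex has at most $4\nu/\beta$ large labels. Call an edge *clean* if both of its maps are injective on the large labels of their endpoints. By regularity and a union bound, the fraction of edges that are not clean is at most $16\nu^2\gamma/\beta^2=\beta/2$. So at least a fraction $\beta/2$ of the edges are clean and have a heavy endpoint.

Take such an edge $\{u,u'\}$, with $|\omega_u(i)|\ge\beta$, and let $j=\sigma_{\mathsf e,u}(i)$. On each side of (12), at most one label is large, and the other labels contribute at most $\beta/4$ in absolute value. Hence some $i'$ with $\sigma_{\mathsf e,u'}(i')=j$ has $|\omega_{u'}(i')|\ge\beta/2$.

Label each vertex $u$ independently and uniformly from $\{i:|\omega_u(i)|\ge\beta/2\}$, or arbitrarily if this set is empty. These sets have size at most $2/\beta$. Each of the above edges is therefore satisfied with probability at least $\beta^2/4$. The expected satisfied fraction is at least $\beta^3/8$. □

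Suppose that $y$ is not a witness, and take an optimal $w$. Each nonzero $w_u/\|w_u\|_\infty$ is the mean of a product distribution on $\{\pm1\}^L$. So $t_y$ is a nonnegative combination of single atoms with total weight at most $\delta$. This is a cheap decomposition with $e_y=0$. If $y$ is a witness, use the empty sum in (6), with $e_y=t_y$.

Lemma 6 now gives instances $\mathcal M_z$ with $d=k^2$. We replace each end-of-block reward by a $\pm1/5$-valued variable with the same mean, which preserves the values and the normalization.

Only the multiplier of order two occurs, so each logit vector depends on two atoms $f,f'$. Any function of two signs is a linear combination of $1,f,f'$ and $ff'$. By (8), $\mathsf Q^*$ and $\mathsf V^*$ are therefore linear in $\theta^*$, with coefficients that are independent of $z$ and computable to any requested precision.

Suppose that a polynomial-time learner exists. Given a label cover instance, simulate the construction for it, stopping at its time bound. Then run the returned policy through the first block $\lceil5/\delta\rceil$ times. Accept as soon as a drawn vector $y$ is a witness, and reject if none is.

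Until a witness appears, the simulation uses no secret. It only solves linear programs and samples with probabilities computed from $m_2$ and $\Gamma_2$. It can be carried out in polynomial time with total variation error at most $0.01$. Witnesses are tested exactly.

If every labeling satisfies less than a fraction $\zeta$ of the edges, Lemma 8 shows that we always reject.

If the instance is satisfiable, fix any secret $z$. Up to the sampling error, the simulation agrees with $\mathcal M_z$ until the first witness. In $\mathcal M_z$, the learner returns an $\varepsilon_0$-optimal policy with probability at least $2/3$. By property 3, each run of such a policy draws a witness with probability greater than $\delta$. We thus accept with probability at least $\frac23(1-e^{-5})-0.01>0.6$. An NP-hard problem is solved with one-sided error, so NP = RP. □

### Bounded Episodes (Proposition 3)

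Let $T=k$ for Theorem 1. For Theorem 2, let $T$ be the larger of $k$ and the size of the label cover instance. Set $H=C_0kT$, which divides $\tau$ and all rewards by $T$.

Add a counter of mask blocks to the state. When a $(T+1)$st mask block would begin, pay its value $W$ as a reward and end the episode. Equations (7) and (8) still hold. Every episode now has at most $H$ steps, and its total reward has absolute value at most $(2T+1)/(5T)\le1$. Property 3 holds with $\varepsilon_0/T$ in place of $\varepsilon_0$, and $\varepsilon_0/T\ge1/H$ for large $k$.

Without a simulator, each episode reaches the new payment with probability at most $2^{-T}$. In the proof of Theorem 1, the probability that the coupled runs differ is then at most $3K\xi$, and (11) is unchanged. The condition $H\le d$ still holds for large $d$.

In the proof of Theorem 2, we reject if the new payment falls due. The learner uses a number of episodes polynomial in $T$, so this changes the acceptance probability by $o(1)$. Label cover instances with boundedly many vertices are decided by enumeration. □
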